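\documentclass[11pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage[english]{babel}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\E{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\conv{\operatorname{conv}}

\begin{document}

\title[An operator with no iterated Fenchel-Moreau representation]{A compact operator into $L^0$ with no iterated Fenchel-Moreau representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Drapeau, Jamneshan and Kupper showed that a proper convex function $f\colon X\to\bar L^0$ is a supremum of random affine functions exactly when it is stable lower semi-continuous.
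We ask whether continuity in measure is enough once almost everywhere limits of such suprema are admitted.
If $X$ is a separable Banach space of nontrivial type, one limit suffices for every continuous convex $f\colon X\to L^0$.
Over an atomless measure this fails in general: the Cauchy integral on $L^1$ needs exactly two limits.
Our main result, again for atomless measures, is that no number of limits suffices.
We construct a Banach space $X$ with a finite-dimensional decomposition and a compact linear operator $T\colon X\to L^0$ such that no transfinite iteration of suprema and almost everywhere limits of sequences leads from the representable functions to $T$, or even to a finite-valued majorant of $T$.
\end{abstract}

\maketitle

\section{Introduction}

This article examines how much of vector duality survives without stable lower semi-continuity.
Let $X$ be a real Banach space, and let $L^0$ and $\bar L^0$ be the spaces of real and extended real measurable functions on a $\sigma$-finite measure space $(\Omega,\mathcal F,\mu)$, modulo null sets.
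Drapeau, Jamneshan and Kupper \cite{DJK} proved that a proper convex function $f\colon X\to\bar L^0$ can be written as
\begin{equation}\label{e:FM}
f(x)=\sup_{y\in L^0(X^\ast)}\{\langle x,y\rangle-\alpha(y)\},\quad x\in X,
\end{equation}
if and only if it is stable lower semi-continuous, in which case one can take for $\alpha$ the conjugate $f^\ast$.
Here $L^0(X^\ast)$ consists of the strongly measurable $X^\ast$-valued functions.
They treat dual pairs $(X,Y)$; we take $Y=X^\ast$, which gives the largest supply of representable functions.

Continuity does not imply \eqref{e:FM}, and the counterexample in \cite{DJK} is the identity on $L^2$.
This example is mild, because the identity is the almost everywhere limit of the dyadic conditional expectations, which do have the form \eqref{e:FM}.
One may therefore hope that every convex $f\colon X\to L^0$ which is continuous in measure satisfies
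\begin{equation}\label{e:infsup}
f(x)=\inf_{n}\sup_{y\in L^0(X^\ast)}\{\langle x,y\rangle-\alpha_n(y)\},\quad x\in X,
\end{equation}
with $\alpha_1\le\alpha_2\le\cdots$, or at least some longer formula of this kind.
To measure the length, let $\Gamma_0(X)$ be the class of functions \eqref{e:FM}.
For a countable ordinal $\kappa\ge1$, let $\Gamma_\kappa(X)$ consist of the functions $x\mapsto\limsup_n g_n(x)$, where the $g_n$ belong to earlier classes and the upper limit is taken almost everywhere.
Thus $\Gamma_1(X)$ is described by \eqref{e:infsup}.
The union $\Gamma(X)$ of all these classes is closed under suprema and almost everywhere limits of sequences.

We show that \eqref{e:infsup} holds for every continuous convex $f\colon X\to L^0$ if $X$ is separable and has nontrivial type (Theorem \ref{t:type}).
Now let $\mu$ be atomless.
Then the Cauchy integral on $L^1$ belongs to $\Gamma_2$ but not to $\Gamma_1$, and the same happens on a reflexive space (Theorem \ref{t:cauchy}).
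Our main result, Theorem \ref{t:main}, provides a separable Banach space $X$ and a compact linear operator $T\colon X\to L^0$ such that no $g\in\Gamma(X)$ satisfies
\begin{equation}\label{e:major}
Tx\le g(x)<+\infty\quad\text{for all }x\in X.
\end{equation}
In particular $T\notin\Gamma(X)$.
Yet there are simple functions $y_j\in L^0(X^\ast)$ with $\langle x,y_j\rangle\to Tx$ in measure for every $x$.

The proof looks for a weak form of lower semi-continuity which survives decreasing as well as increasing limits.
A Baire category argument reduces this task to $L^0$-valued seminorms.
We then build a totally bounded convex set of random variables, which defines the norm of $X$, in which certain steps lead from any point to the vicinity, in measure, of any other point.
For a continuous seminorm, lower semi-continuity along these steps turns out to be \emph{equivalent} to an asymptotic order bound.
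The first property passes to increasing limits, and the second to smaller seminorms.
Hence both persist through the whole hierarchy, whereas $|T|$ has neither.

For Fenchel-Moreau theorems on $L^0$-modules and their use in vector duality, see \cite{DJK0,FKV,GZZ}; all of them assume a conditional form of lower semi-continuity.
The closest deterministic results concern Klee's problem on the convex generation of convex Borel sets \cite{Hol,Pre}, and Talagrand's affine function of the second Baire class which satisfies the barycentric formula but lies in no affine Baire class \cite{Tal}, see also \cite{KS}.
These phenomena require discontinuity, since a continuous real-valued convex function is covered by the classical Fenchel-Moreau theorem.
The theory of measurable linear functionals \cite{Kan,Smo} studies approximation almost everywhere with respect to one fixed measure on the domain, which cannot detect our example (Remark \ref{r:final}).
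The needles in Lemma \ref{l:needle}, and the method of iterating them to obtain a compact convex set, are due to Roberts \cite{Rob}, see also \cite{KPR}.
What we add are the recursion \eqref{e:Cj} and the equivalence in Proposition \ref{p:tame}.

Section \ref{s:limits} contains the reduction to seminorms and the results on a single limit.
In Section \ref{s:main} we construct $T$ and prove the main result.

\section{Limits of stable lower semi-continuous functions}\label{s:limits}

\subsection{Preliminaries}
Passing to an equivalent measure, we assume that $\mu$ is a probability with expectation $\E$.
Relations and limits in $\bar L^0$ hold almost everywhere (a.e.), and suprema are essential suprema.
We use the conventions $\infty-\infty=+\infty$ and $0\cdot\infty=0$.
The spaces $L^0$ and $\bar L^0$ carry the metrizable topology of convergence in probability, and $\|\xi\|_0:=\E[|\xi|\wedge1]$.
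In \eqref{e:FM} any function $\alpha\colon L^0(X^\ast)\to\bar L^0$ is allowed.
Hence $\Gamma_0(X)$ is closed under suprema, and members of $\Gamma(X)$ are convex but may take infinite values.

From now on $X$ is a separable Banach space.
A map $X\to\bar L^0$ is called \emph{measurable} if it is Borel and has separable range.
Continuous maps are measurable, and measurability is preserved by suprema and a.e.\ limits of sequences.

A \emph{gauge} is a map $p\colon X\to\bar L^0$ with $p\ge0$, $p(x+x')\le p(x)+p(x')$ and $p(\lambda x)=|\lambda|p(x)$ for real $\lambda\neq0$.
A \emph{seminorm} is a gauge with values in $L^0$.
For a gauge $p$, let $F(p)$ be the largest event, up to null sets, on which $p(x)<\infty$ for every $x$.
Then $p^\circ:=1_{F(p)}p$ is a seminorm.

For a convex function $g\colon X\to\bar L^0$ and $c\in\mathbb R$ we define, pointwise on $\Omega$,
\[
\rho_{g,c}(x):=\inf\{t\in\mathbb Q_{>0}\colon g(x/t)\vee g(-x/t)\le c\}.
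\]
By convexity, the event $\{g(x/t)\vee g(-x/t)\le c\}$ increases with the real parameter $t>0$.
So $\mathbb Q_{>0}$ can be replaced by any countable dense subset of $(0,\infty)$, and the usual argument shows that $\rho_{g,c}$ is a gauge.

Suppose that $g\in\Gamma_0(X)$ is given by $\alpha$, and let $B:=\{g(0)\le c\}$.
On $B$ we have $c+\alpha(y)\ge0$, and $g(x/t)\vee g(-x/t)\le c$ means that $|\langle x,y\rangle|\le t(c+\alpha(y))$ for all $y$.
Off $B$ no $t$ is admissible. Therefore
\begin{equation}\label{e:base}
\rho_{g,c}=\infty1_{\Omega\setminus B}\vee\sup_{k\in\mathbb N}q_k,\qquad
q_k(x):=1_B\sup_{y}\frac{|\langle x,y\rangle|}{c+\alpha(y)+(1+\|y\|)/k},
\end{equation}
and $q_k$ is a seminorm with $q_k\le k\|\cdot\|$.

\subsection{Reduction to seminorms}
We start with a variant of Banach's principle.

\begin{lemma}\label{l:baire}
\begin{itemize}
\item[(i)] Every measurable seminorm is continuous.
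\item[(ii)] If measurable gauges $p_m$ decrease to $p$, then $F(p)=\bigcup_mF(p_m)$.
\end{itemize}
\end{lemma}

\begin{proof}
If Borel sets $H_1,H_2,\dots$ cover $X$, then some $H_m-H_m$ is a neighborhood of $0$, by the theorems of Baire and Pettis \cite[Theorem 9.9]{Kec}.
Fix $\eps>0$.

(i) Taking $H_m:=\{x\colon\mu(p(x)>m)\le\eps\}$, we find $m$ such that $\mu(p(x)>2m)\le2\eps$ for all $x$ near $0$.
By homogeneity $p$ is continuous at $0$, and $|p(x)-p(x')|\le p(x-x')$.

(ii) Let $N_m(x):=F(p)\cap\{p_m(x)=\infty\}$ and $H_m:=\{x\colon\mu(N_m(x))\le\eps\}$.
These sets cover $X$.
Hence there is $m$ with $\mu(N_m(x))\le2\eps$ for all $x$ near $0$, and by homogeneity for all $x$.
Given $x$ and $x'$, the events
\[
\big(N_m(x)\cup N_m(x')\big)\setminus N_m(x+tx'),\quad t>0,
\]
are pairwise disjoint up to null sets, because $x$ and $x'$ are linear combinations of $x+tx'$ and $x+t'x'$ for $t\ne t'$.
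One of them is therefore null.
So the family $(N_m(x))_{x\in X}$ is directed upwards, and its essential union $F(p)\setminus F(p_m)$ has measure at most $2\eps$.
The inclusion $F(p_m)\subset F(p)$ is obvious.
\end{proof}

\begin{proposition}\label{p:reduction}
Let $\mathcal P$ be a set of continuous seminorms such that
\begin{itemize}
\item[(P1)] $\|\cdot\|\in\mathcal P$,
\item[(P2)] if $p,p'\in\mathcal P$, then every seminorm $q\le p+p'$ is in $\mathcal P$,
\item[(P3)] if $p_n\in\mathcal P$ increase to a seminorm $p$, then $p\in\mathcal P$.
\end{itemize}
Then $\rho_{g,c}^\circ\in\mathcal P$ for all $g\in\Gamma(X)$ and $c\in\mathbb R$.

Moreover, if $T\colon X\to L^0$ is linear and \eqref{e:major} holds on an event $A$ for some $g\in\Gamma(X)$, then $1_A|T|\in\mathcal P$.
\end{proposition}

\begin{proof}
Let $\mathcal Q$ be the set of measurable gauges $p$ with $p^\circ\in\mathcal P$, and let $p_n\in\mathcal Q$.
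If $p=\sup_np_n$, the seminorms $1_{F(p)}(p_1\vee\dots\vee p_n)\le p_1^\circ+\dots+p_n^\circ$ increase to $p^\circ$.
If $p_n$ decreases to $p$, the seminorms $1_{F(p_n)}p\le p_n^\circ$ increase to $p^\circ$ by Lemma \ref{l:baire}(ii).
In both cases $p\in\mathcal Q$.
Thus $\mathcal Q$ is closed under suprema and upper limits of sequences.

By \eqref{e:base}, we have $\rho_{g,c}\in\mathcal Q$ for $g\in\Gamma_0(X)$.
If $g=\limsup_ng_n$ with convex $g_n$, then
\[
\rho_{g,c}(x)=\sup_{k\in\mathbb N}\limsup_n\rho_{g_n,c+1/k}(x).
\]
Indeed, $g(\pm x/t)\le c$ holds exactly where, for each $k$, one has $g_n(\pm x/t)\le c+1/k$ for all large $n$.
So any rational $t$ which exceeds one side is at least as large as the other.
The first assertion follows by transfinite induction.

For the second, let $c\in\mathbb N$ and $A_c:=A\cap\{g(0)<c\}$.
For $t>1$ we have
\begin{equation}\label{e:core}
g(\pm x/t)\le(1-1/t)g(0)+g(\pm x)/t,
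\end{equation}
so $\rho_{g,c}(x)$ is finite on $A_c$.
Since $|Tx|/t\le g(x/t)\vee g(-x/t)$ on $A$, we get $1_{A_c}|T|\le c\rho^\circ_{g,c}$.
Apply (P2), let $c\to\infty$, and apply (P3).
\end{proof}

\subsection{Representation with one limit}
Nikishin's theorem \cite[Chapter III.H]{Woj} states that if $X$ has Rademacher type $s\in(1,2]$ and $p$ is a continuous seminorm, then for each $\eps>0$ there are an event $A$ with $\mu(A)\ge1-\eps$ and a constant $c$ such that $\mu(A\cap\{p(x)>t\})\le c(\|x\|/t)^s$ for all $x\in X$ and $t>0$.
Integrating in $t$ and summing suitable multiples of the indicators $1_A$, we obtain a probability $Q$ equivalent to $\mu$ such that
\begin{equation}\label{e:nikishin}
\sup_{\|x\|\le1}\E_Q[p(x)]<\infty.
\end{equation}

\begin{theorem}\label{t:type}
Let $X$ be a separable Banach space of type $s>1$.
For a convex function $f\colon X\to L^0$ the following are equivalent.
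\begin{itemize}
\item[(i)] $f$ is continuous.
\item[(ii)] There are $L^0$-valued $f_n\in\Gamma_0(X)$ with $f_n(x)\to f(x)$ a.e.\ for every $x$.
\item[(iii)] $f$ has a representation \eqref{e:infsup}.
\item[(iv)] $f\in\Gamma(X)$.
\end{itemize}
\end{theorem}

\begin{proof}
The implications $(ii)\Rightarrow(iii)\Rightarrow(iv)$ are clear.

$(iv)\Rightarrow(i)$: Fix $x_0\in X$.
The class $\Gamma(X)$ is invariant under translations and under adding elements of $L^0$, so it contains $g:=f(x_0+\cdot)-f(x_0)$.
The gauge $p:=\rho_{g,1}$ is finite by \eqref{e:core}.
It is continuous by Proposition \ref{p:reduction}, which applies to the set of all continuous seminorms by Lemma \ref{l:baire}(i).
By convexity $|g(x)|\le p(x)$ on $\{p(x)<1\}$, so $f$ is continuous at $x_0$.

$(i)\Rightarrow(ii)$: We may assume that $f(0)=0$.
Then $p:=\rho_{f,1}$ is a continuous seminorm, and we choose $Q$ as in \eqref{e:nikishin}.
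The values of $f$ need not be $Q$-integrable, so we pass to the functions
\[
h_b(x):=\inf_{t\in\mathbb Q_{>0}}t\big(f(x/t)+b\big),\quad b\in\mathbb Q_{>0}.
\]

{\it Step 1.} We define $f_n$.
By continuity of $f$, the infimum equals the essential infimum over all real $t>0$.
Clearly $h_b\le(1+b)p$.
Convexity gives $tf(x/t)+t'f(-x/t')\ge0$, whence $h_b\ge-(1+b)p$, and it also shows that $h_b$ is sublinear.
Hence $|h_b(x)-h_b(x')|\le(1+b)p(x-x')$, so that $h_b\colon X\to L^1(Q)$ is Lipschitz.

As $X$ is separable, there are increasing finite algebras $\mathcal G_n\subset\mathcal F$ such that every $h_b(x)$ has a $\sigma(\bigcup_n\mathcal G_n)$-measurable version.
On each non-null atom of $\mathcal G_n$, the map $x\mapsto\E_Q[h_b(x)|\mathcal G_n]$ is a continuous real sublinear function, hence a supremum of elements of $X^\ast$.
Enumerating $\mathbb Q_{>0}$ as $b_1,b_2,\dots$, we obtain $L^0$-valued members of $\Gamma_0(X)$ by setting
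\[
f_n(x):=\max_{i\le n}\big\{\E_Q[h_{b_i}(x)|\mathcal G_n]-b_i\big\}.
\]

{\it Step 2.} We prove convergence.
Fix $x$, and put $H(b):=h_b(x)$ and $H_n(b):=\E_Q[h_b(x)|\mathcal G_n]$.
Outside one null set, $H$ and $H_n$ are nondecreasing and concave on $\mathbb Q_{>0}$, the martingale convergence theorem gives $H_n(b)\to H(b)$ for all $b$, and $r\mapsto f(rx)$ is finite and convex on $\mathbb Q$.
We argue at such a point of $\Omega$.

Taking $t=1$ shows that $H(b)-b\le f(x)$.
Let $r\mapsto\sigma r-a$ be a supporting line of $r\mapsto f(rx)$ at $r=1$.
Then $a\ge0$, $\sigma-a=f(x)$, and $H(b)\ge\sigma$ for $b>a$.
Thus $\sup_b(H(b)-b)=f(x)$, and consequently $\liminf_nf_n(x)\ge f(x)$.

Taking $t=1/2$ shows that $H(b)-b\to-\infty$ as $b\to\infty$.
So $H(L)-H(L-1)<1$ for some integer $L\ge2$.
For large $n$ the same holds for $H_n$, and by concavity $H_n(b)-b\le H_n(L)-L$ for $b\ge L$.
Rounding $b\le L$ up to a multiple of $1/N$, we get for every $N\in\mathbb N$ and large $n$
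\[
f_n(x)\le\max_{1\le l\le LN}\{H_n(l/N)-l/N\}+1/N.
\]
Therefore $\limsup_nf_n(x)\le f(x)+1/N$ for every $N$.
\end{proof}

For the rest of the article $\mu$ is atomless.
Choose three independent sequences on $\Omega$: independent symmetric signs $\sigma_i$, independent uniform variables $\tau_i$ in $(0,1)$, and the arrival times $\gamma_i$ of a Poisson process of rate one.
For $x\in L^1:=L^1(0,1)$ the LePage series
\[
Zx:=\frac2\pi\sum_{i=1}^\infty\sigma_i\gamma_i^{-1}x(\tau_i)
\]
converges a.e., and $\E[\exp(\mathrm iZx)]=\exp(-\|x\|_1)$, see \cite[Theorem 1.4.2]{ST}.
Thus the \emph{Cauchy integral} $Z\colon L^1\to L^0$ is linear and continuous, and it maps disjointly supported unit vectors to independent standard Cauchy variables.
We also consider the reflexive space and the bounded operator
\[
X_1:=\Big(\bigoplus_{j\ge1}L^{s_j}(0,1)\Big)_{\ell^2},\qquad J\colon X_1\to L^1,\quad J(z_j):=\sum_j2^{-j}z_j,
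\]
where $1-1/s_j=4^{-j}$.

\begin{theorem}\label{t:cauchy}
We have $Z\in\Gamma_2(L^1)$ and $ZJ\in\Gamma_2(X_1)$.
Neither operator has an $L^0$-valued majorant in the corresponding class $\Gamma_1$.
\end{theorem}

\begin{proof}
By Lebesgue's differentiation theorem, $x(\tau_i)$ is the a.e.\ limit of the averages of $x$ over the dyadic intervals containing $\tau_i$.
So the partial sums of $Z$ lie in $\Gamma_1(L^1)$, and $Z\in\Gamma_2(L^1)$.
Composition with $J$ maps $\Gamma_\kappa(L^1)$ into $\Gamma_\kappa(X_1)$.
It remains to exclude an $L^0$-valued $g\in\Gamma_1(X_1)$ with $g\ge ZJ$.

Write such a $g$ as the decreasing limit of $g_m\in\Gamma_0(X_1)$, and choose $c>0$ with $\mu(g(0)<c)>0$.
By \eqref{e:core}, the gauges $\rho_{g_m,c}$ decrease to a gauge which is finite on $\{g(0)<c\}$.
By Lemma \ref{l:baire}, there is $m$ such that $A:=F(\rho_{g_m,c})$ has positive measure, and $p:=\rho_{g_m,c}^\circ$ is continuous.
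We have $1_A|ZJ|\le cp$.
By \eqref{e:base}, $p$ is a supremum of functions $|\langle\cdot,y\rangle|$ with $y\in L^0(X_1^\ast)$.
Hence $p(x)\le\liminf_np(x_n)$ whenever $x_n\to x$ weakly.

Fix $j$, let $K:=4^j$, and work in the $j$th summand of $X_1$.
Put $x_0:=1$ and $x_k:=x_{k-1}(1+r_{n_k})$, where $(r_n)$ are the Rademacher functions.
Since $x_{k-1}r_n\to0$ weakly, we can choose $n_1<\dots<n_K$ such that
\[
\mu\big(p(x_{k-1})>p(x_k)+1/K\big)\le K^{-2},\quad 1\le k\le K.
\]
Then $M_j:=\max_{0\le k\le K}p(x_k)\le p(x_K)+1$ outside a set of measure at most $1/K$.
Moreover, $x_k=2^k1_{I_k}$ for decreasing sets $I_k$ of measure $2^{-k}$, so $\|x_K\|_{s_j}=2$.
It follows that $(M_j)$ is bounded in probability.

The functions $2x_{k-1}-x_k=2^k1_{I_{k-1}\setminus I_k}$ are disjointly supported unit vectors of $L^1$.
Their images $\zeta_1,\dots,\zeta_K$ under $Z$ are independent standard Cauchy variables, so $2^{-j}\max_{k\le4^j}|\zeta_k|\to\infty$ in probability as $j\to\infty$.
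But on $A$ this quantity is at most $3cM_j$, a contradiction.
\end{proof}

\begin{remark}
Nontrivial type is the optimal local hypothesis in Theorem \ref{t:type}.
A Banach space $E$ of trivial type contains the spaces $\ell^1_n$ almost isometrically \cite{Pis}, so $L^1$ is finitely representable in $E$.
Hence $E$ has nontrivial type if and only if \eqref{e:infsup} holds for all continuous convex $L^0$-valued functions on all separable Banach spaces finitely representable in $E$.
\end{remark}

\section{An operator beyond iterated Fenchel-Moreau duality}\label{s:main}

\subsection{Construction}
We need Roberts' needles in the following normalization.

\begin{lemma}\label{l:needle}
For every $\eps>0$ there are simple random variables $d_1,\dots,d_M$ such that
\begin{itemize}
\item[(i)] $d_1+\dots+d_M=0$ and $\E[d_\beta]=0$ for all $\beta$,
\item[(ii)] $\mu(d_\beta\ne1)\le\eps$ for all $\beta$,
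\item[(iii)] for each $d\in\conv\{d_1,\dots,d_M\}$ there is a number $\theta\in[0,1]$ with $\|d-\theta\|_0\le\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix an integer $L\ge2$.
Let $\xi$ take the value $2^l$ with probability $2^{-l}/L$ for $l=1,\dots,L$, and the value $0$ otherwise.
Then $\E[\xi]=1$, $\mu(\xi\ne0)\le1/L$, and for $t>0$
\[
\mu(\xi>t)\le\frac2{Lt},\qquad\E[\xi^21_{\{\xi\le t\}}]\le\frac{2t}L.
\]
Take independent copies $\xi_1,\dots,\xi_M$, with $M$ so large that their average $\bar\xi$ satisfies $\mu(|\bar\xi-1|>1/L)\le1/L$.
Put $d_\beta:=1-\xi_\beta/\bar\xi$ on $\{\bar\xi>0\}$ and $d_\beta:=0$ elsewhere.
These variables are identically distributed and sum to $0$, which gives (i).
Also $\mu(d_\beta\ne1)\le2/L$.

Given convex weights $\lambda_\beta$, let $\eta:=\sum_\beta\lambda_\beta\xi_\beta1_{\{\lambda_\beta\xi_\beta\le1\}}$.
By the displayed estimates,
\[
\mu\Big(\eta\ne\sum_\beta\lambda_\beta\xi_\beta\Big)\le\frac2L,\qquad\operatorname{Var}(\eta)\le\frac2L,\qquad 0\le\E[\eta]\le1.
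\]
With $\theta:=1-\E[\eta]$ it follows that $\|\sum_\beta\lambda_\beta d_\beta-\theta\|_0\to0$ as $L\to\infty$, uniformly in the weights.
So (ii) and (iii) hold for large $L$.
\end{proof}

We define increasing finite algebras $\mathcal F_j$ and symmetric polytopes $C_j$ of $\mathcal F_j$-measurable random variables.
Write $V_j$ for the vertex set of $C_j$.
Let $\mathcal F_0$ be trivial and let $C_0$ consist of the constants in $[-1,1]$.
Given $C_{j-1}$, choose $R_j\ge1$ with $|y-x|\le R_j$ for all $x,y\in C_{j-1}$, and put $\eps_j:=2^{-j}/(R_j|V_{j-1}|^2)$.
Take $d_{j,1},\dots,d_{j,M_j}$ as in Lemma \ref{l:needle} for $\eps_j$, jointly independent of $\mathcal F_{j-1}$.
Let $D_j$ be their convex hull, let $\mathcal F_j$ be generated by them and $\mathcal F_{j-1}$, and set
\begin{equation}\label{e:Cj}
C_j:=\conv\{x+d(y-x)\colon x,y\in C_{j-1},\ d\in D_j\}.
\end{equation}
The expression $x+d(y-x)$ is affine in $(x,y)$ and affine in $d$.
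So $C_j$ is a symmetric polytope, and each of its elements is a convex combination
\[
\sum_{x,y\in V_{j-1}}\lambda_{xy}\big(x+d_{xy}(y-x)\big),\quad d_{xy}\in D_j.
\]
Replacing each $d_{xy}$ by the number from Lemma \ref{l:needle}(iii) gives an element of $C_{j-1}$ at $\|\cdot\|_0$-distance at most $|V_{j-1}|^2R_j\eps_j=2^{-j}$.
Since $0\in D_j$, the sets $C_j$ increase.
Their union $C$ is convex and symmetric, and lies within distance $2^{-j}$ of the compact set $C_j$ for every $j$.
Hence $C$ is totally bounded in $L^0$.

Let $P_j:=\E[\,\cdot\,|\mathcal F_j]$.
In \eqref{e:Cj} we have $P_{j-1}(x+d(y-x))=x$, and therefore $P_jC=C_j$.
On the span of $C_j$, the Minkowski functional $\|\cdot\|$ of $C$ thus agrees with that of $C_j$.
In particular, it is a norm on the span of $C$.
\emph{From now on $X$ denotes the completion of this normed space.}
The $P_j$ extend to commuting contractive projections of finite rank which converge strongly to the identity, so $X$ has a monotone finite-dimensional decomposition.
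The inclusion of the span of $C$ into $L^0$ extends to a continuous linear operator
\[
T\colon X\to L^0.
\]
It is compact, in the sense that it maps the unit ball into a compact set, namely the closure of $C$.

\subsection{Tame seminorms}
For $j\ge0$ and $\eps>0$, let $U_j(\eps)$ be the set of all products
\[
u=e_1\cdots e_r,\qquad r\ge1,\quad e_l\in D_{j_l},\quad j<j_1<\dots<j_r,
\]
which satisfy $\mu(u\ne1)\le\eps$.
This set contains $d_{i,1}$ for large $i$.
For $u\in U_j(\eps)$ we have
\begin{equation}\label{e:step}
x+u(y-x)\in C\quad\text{and}\quad uy\in C\qquad\text{for all }x,y\in C_j.
\end{equation}
Indeed, starting from $z_0:=y$, the points $z_l:=x+e_l(z_{l-1}-x)$ lie in $C_{j_l}$, and $z_r=x+u(y-x)$.
The second statement is the case $x=0$.

The following equivalence is the central step of the argument.

\begin{proposition}\label{p:tame}
For a continuous seminorm $p\colon X\to L^0$ the following are equivalent.
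\begin{itemize}
\item[(i)] For every $\delta>0$ there is $c>0$ such that for all $j\ge0$ and $\eps>0$ some $u\in U_j(\eps)$ satisfies
\[
\mu\Big(\sup_{y\in C_j}p(uy)>c\Big)\le\delta.
\]
\item[(ii)] For all $j\ge0$, $\eps>0$ and finite $W\subset C_j$, some $u\in U_j(\eps)$ satisfies
\[
\mu\Big(p(x)>p\big(x+u(y-x)\big)+\eps\Big)\le\eps\quad\text{for all }x,y\in W.
\]
\end{itemize}
\end{proposition}

\begin{proof}
$(i)\Rightarrow(ii)$: Fix $j$, $\eps$ and $W$.
The Hahn-Banach theorem holds for sublinear maps into a Dedekind complete vector lattice such as $L^0$ \cite[Chapter 1]{AB}.
So for each $x\in W$ there is a linear map $S_x\colon X\to L^0$ with $|S_x|\le p$ and $S_xx=p(x)$.

Let $c$ be given by (i) for $\delta=\eps/2$.
Choose first $m\in\mathbb N$ with $4c^2|W|^2/m\le\eps^3/2$, and then $i>j$ with $m\eps_i\le\eps/2$.
By (i) there is $v\in U_i(\eps/2)$ such that the event $G:=\{\sup_{z\in C_i}p(vz)\le c\}$ has measure at least $1-\eps/2$.
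For $x,y\in W$ and $1\le\beta\le M_i$ put
\[
\zeta^{xy}_\beta:=1_GS_x\big(v\,d_{i,\beta}(y-x)\big).
\]
Since $d_{i,\beta}x$ and $d_{i,\beta}y$ lie in $C_i$, we have $|\zeta_\beta^{xy}|\le2c$.
By Lemma \ref{l:needle}(i), we have $\sum_\beta\zeta^{xy}_\beta=0$.
Hence the mixed terms vanish when
\[
\sum_{x,y\in W}\E\bigg[\Big(\frac1m\sum_{l=1}^m\zeta^{xy}_{\beta_l}\Big)^2\bigg]
\]
is averaged over all $(\beta_1,\dots,\beta_m)\in\{1,\dots,M_i\}^m$, and the average is at most $4c^2|W|^2/m\le\eps^3/2$.
Fix a tuple for which the displayed sum is at most $\eps^3/2$, and let
\[
u:=\Big(\frac1m\sum_{l=1}^md_{i,\beta_l}\Big)v.
\]
Then $\mu(u\ne1)\le m\eps_i+\eps/2\le\eps$, so $u\in U_j(\eps)$.
By Chebyshev's inequality,
\[
\mu\big(|S_x(u(y-x))|>\eps\big)\le\mu(\Omega\setminus G)+\eps/2\le\eps.
\]
This proves (ii), because $p(x+u(y-x))\ge p(x)+S_x(u(y-x))$.

$(ii)\Rightarrow(i)$: Let $0<\delta<1$.
As $p$ is continuous and $C$ is bounded in $X$, there is $c>1$ with
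\begin{equation}\label{e:c}
\mu(p(x)>c-1)\le\delta/8\quad\text{for all }x\in C.
\end{equation}
Fix $j$ and $\eps$, and let $N:=|V_j|$.
Choose $K\in\mathbb N$ with $(1-1/N)^{\delta K/2}<\delta/4$, and put $\eta:=\min\{\eps,\delta/(8K)\}$.

{\it Step 1.} We construct a random walk in $C$ along which $p$ stays bounded with high probability.
Let $y_1,\dots,y_K$ be the coordinates on $V_j^K$, equipped with the uniform probability $\nu$.
We define $u_k\in U_j(\eta)$, not depending on $y_1,\dots,y_K$, and $x_k=x_k(y_1,\dots,y_k)\in C$.
Put $x_0:=0$.
Given $x_{k-1}$, let $W$ consist of $V_j$ and the finitely many values of $x_{k-1}$.
Then $W\subset C_i$ for some $i\ge j$.
Take $u_k\in U_i(\eta)\subset U_j(\eta)$ from (ii), applied to $i$, $\eta$ and $W$, and set
\[
x_k:=x_{k-1}+u_k(y_k-x_{k-1}).
\]
This lies in $C$ by \eqref{e:step}.
For each fixed $(y_1,\dots,y_K)$, the inequalities $p(x_{k-1})\le p(x_k)+\eta$ hold for all $k$ outside a set of measure at most $K\eta\le\delta/8$.
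Applying \eqref{e:c} to $x_K$, we obtain
\begin{equation}\label{e:walk}
(\mu\otimes\nu)\Big(\max_{k\le K}p(x_k)\le c\Big)\ge1-\delta/4.
\end{equation}

{\it Step 2.} We show that one of the $u_k$ is as required in (i).
Let
\[
B_k:=\Big\{\sup_{y\in C_j}p(u_ky)>c\Big\}=\Big\{\max_{y\in V_j}p(u_ky)>c\Big\},\qquad R:=\sum_{k=1}^K1_{B_k}.
\]
With $w:=x_{k-1}-u_kx_{k-1}$ we have $x_k=w+u_ky_k$ and
\[
2p(u_ky)\le p(w+u_ky)+p(w-u_ky),\quad y\in V_j.
\]
Only finitely many vectors are involved, so these inequalities hold simultaneously for all $\omega$ outside one null set.
Fix such an $\omega$, and recall that $V_j=-V_j$.
If $\omega\in B_k$, then whatever $y_1,\dots,y_{k-1}$ are, at least one of the $N$ values of $y_k$ gives $p(x_k)(\omega)>c$.
Conditioning successively, we find
\[
\nu\Big(\max_{k\le K}p(x_k)(\omega)\le c\Big)\le(1-1/N)^{R(\omega)}.
\]
So \eqref{e:walk} yields $\E[(1-1/N)^R]\ge1-\delta/4$.

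Suppose that $\mu(B_k)>\delta$ for all $k$.
Then $\E[R]>\delta K$, and $R\le K$ implies $\mu(R>\delta K/2)\ge\delta/2$.
Consequently,
\[
\E[(1-1/N)^R]\le1-\delta/2+(1-1/N)^{\delta K/2}<1-\delta/4,
\]
a contradiction.
Hence $\mu(B_k)\le\delta$ for some $k$.
Since $u_k\in U_j(\eps)$ and $c$ does not depend on $j$ or $\eps$, this proves (i).
\end{proof}

\begin{definition}
A seminorm is called \emph{tame} if it is continuous and has the equivalent properties of Proposition \ref{p:tame}.
\end{definition}

\begin{lemma}\label{l:tame}
\begin{itemize}
\item[(i)] The seminorm $0$ is tame. If $q$ is tame, then so is every seminorm below $q+\|\cdot\|$.
\item[(ii)] If tame seminorms $p_n$ increase to a seminorm $p$, then $p$ is tame.
\item[(iii)] If $\mu(A)>0$, then $1_A|T|$ is not tame.
\end{itemize}
\end{lemma}

\begin{proof}
(i) This follows from Proposition \ref{p:tame}(i), since $U_j(\eps)\ne\emptyset$ and $\|uy\|\le1$ by \eqref{e:step}.

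(ii) By Lemma \ref{l:baire}(i), $p$ is continuous.
Given $j$, $\eps$ and $W$, choose $n$ with $\mu(p(x)>p_n(x)+\eps/2)\le\eps/2$ for all $x\in W$.
Apply Proposition \ref{p:tame}(ii) to $p_n$ with $\eps/2$.
As $p_n\le p$, the resulting $u$ verifies the same condition for $p$ with $\eps$.

(iii) Let $w_j:=\sup_{y\in C_j}|y|$.
Since $d_{j,\beta}\in C_j$, Lemma \ref{l:needle}(i) gives
\[
1=\frac1{M_j}\sum_\beta(1-d_{j,\beta})\le\frac{1+w_j}{M_j}\sum_\beta1_{\{d_{j,\beta}\ne1\}}.
\]
Thus $\E[1/(1+w_j)]\le\eps_j$, so $w_j\to\infty$ in probability.
Put $\delta:=\mu(A)/3$.
For $u\in U_j(\delta)$ we have $\sup_{y\in C_j}|T(uy)|=w_j$ on $\{u=1\}$.
If $1_A|T|$ were tame, there would be $c$ with $\mu(A\cap\{w_j>c\})\le2\delta$ for all $j$.
But the left-hand side tends to $3\delta$.
\end{proof}

\subsection{Main result}
It remains to combine these properties with the reduction of Section \ref{s:limits}.

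\begin{theorem}\label{t:main}
Let $\mu$ be atomless.
There are a Banach space $X$ with a monotone finite-dimensional decomposition and a compact linear operator $T\colon X\to L^0$ with the following properties.
\begin{itemize}
\item[(i)] If $g\in\Gamma(X)$ and $A\in\mathcal F$ are such that $Tx\le g(x)<+\infty$ on $A$ for all $x\in X$, then $\mu(A)=0$. In particular, neither $T$ nor $|T|$ belongs to $\Gamma(X)$.
\item[(ii)] There are simple functions $y_j\in L^0(X^\ast)$ such that $\langle x,y_j\rangle\to Tx$ in probability for all $x\in X$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $X$ and $T$ as constructed above.
Let $\mathcal P$ be the set of continuous seminorms $p$ such that $p+q$ is tame for every tame $q$.
By Lemma \ref{l:tame}(i), $\mathcal P$ satisfies (P1).
If $p,p'\in\mathcal P$ and $q$ is tame, then $p+(p'+q)$ is tame, and so is every smaller seminorm. This gives (P2).
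If $p_n\in\mathcal P$ increase to a seminorm $p$, then $p$ is continuous by Lemma \ref{l:baire}(i), and $p_n+q$ increases to $p+q$.
So Lemma \ref{l:tame}(ii) gives (P3).

For $g$ and $A$ as in (i), Proposition \ref{p:reduction} shows that $1_A|T|\in\mathcal P$.
Taking $q=0$, we see that $1_A|T|$ is tame.
By Lemma \ref{l:tame}(iii), $\mu(A)=0$.

For (ii), note that on each non-null atom of $\mathcal F_j$ the operator $TP_j$ is given by an element of $X^\ast$.
Hence $TP_j=\langle\cdot,y_j\rangle$ for a simple function $y_j$, and $TP_jx\to Tx$ in $L^0$ because $P_jx\to x$.
\end{proof}

\begin{remark}\label{r:final}
Two natural enlargements of the dual variables do not help.
Formula \eqref{e:base}, and with it Theorem \ref{t:main}, remains valid if weak$^\ast$ measurable $y$ are admitted in \eqref{e:FM}.
Also, every bounded operator from $X$ into $L^1(Q)$, for a probability $Q$ equivalent to $\mu$, lies in $\Gamma_1(X)$ by martingale convergence.
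So $T$ cannot be reached from these operators by iterated suprema and a.e.\ limits of sequences either.

On the other hand, no single Borel probability $\nu$ on $X$ witnesses the obstruction.
Since $\int\|TP_jx-Tx\|_0\,\nu(dx)\to0$, a subsequence of $\langle x,y_j\rangle$ converges a.e.\ to $Tx$ for $\nu$-almost every $x$.

We do not know whether a continuous linear operator outside $\Gamma$ exists on $\ell^1$, on $L^1$, or on a separable reflexive space.
\end{remark}

\end{document}
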